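# EGM: An Exact Gaussian Mirror for Feature Selection without Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror and knockoff methods control the false discovery rate (FDR) in finite samples when the signs of the null statistics are independent fair coins. The standard constructions obtain this property from Gaussian noise or from exact knockoffs of a known design. We show that neither is needed. From $n$ independent bounded score vectors in $\mathbb R^p$ with a common unknown law, the "exact Gaussian mirror" (EGM) draws a synthetic response that has exactly the rotational symmetries of a Gaussian linear model. Generalized Gaussian mirror statistics, fixed-X knockoffs and $t$-tests thereby become exactly valid without normality. When $p=o(\sqrt n)$, the cost in variance is asymptotically negligible. This range cannot be extended: the smallest mean detectable with exact coin flips has order $\sqrt{\lambda/n}+p/n$, where $\lambda$ bounds the covariance. In model-X problems EGM needs only conditional means, and on some designs it needs order $p$ times fewer samples than any knockoff filter.

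## 1 Introduction

Many FDR-controlled selection methods give each feature a signed statistic and use the negative values to estimate the number of false positives. Their finite-sample guarantee requires the null signs to be independent fair coins, given everything else.

Knockoffs have this property in two settings. Fixed-X knockoffs [2] rely on Gaussian errors. Model-X knockoffs [4] rely on synthetic features that can be swapped with the real ones. For complicated designs the swap property is usually only approximated, and enforcing it competes with power [20, 23].

Data splitting [5] and the Gaussian mirror [26] dispense with the swap property, and their guarantees are asymptotic. Shen and Zhao [22] proposed the generalized Gaussian mirror (G²M), a likelihood-ratio statistic built from pairs $(\beta_j^+,\beta_j^-)$. Their optimality lemma takes these pairs to be Gaussian and independent across features, and they pose the removal of normality as an open problem.

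This raises a basic question. Can a mirror statistic have exactly independent null signs for arbitrarily dependent, non-Gaussian data, and still be as powerful as it would be on Gaussian data? We answer it for bounded scores.

1. One randomization makes the symmetries of normal theory hold exactly, for every law of the data (Theorem 3.3 and Corollary 3.4).
2. When $p=o(\sqrt n)$, its output is close in total variation to the Gaussian model suggested by the central limit theorem. The covariance need not be known (Corollary 3.6).
3. Up to constants, no statistic with exact coin flips detects weaker signals (Theorem 3.5).
4. Knockoffs cannot match it. On a dense set of designs, every knockoff changes at most one entry per row, and this can cost a factor $p$ in sample size (Theorem 4.1).

## 2 Related Work

### 2.1 Mirror Statistics

Given $w=(w_1,\dots,w_p)$, let $N_\pm(t)=|\{j:\pm w_j\ge t\}|$. The selected set is $\hat S=\{j:w_j\ge\tau_q\}$, where

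$$\tau_q=\min\Big\{t\in\{|w_1|,\dots,|w_p|\}\setminus\{0\}:\ \frac{1+N_-(t)}{\max(1,N_+(t))}\le q\Big\},\qquad \min\emptyset=\infty. \tag{1}$$

We call $w$ **exact** if changing the sign of any one null coordinate leaves the joint law of $w$ unchanged.

**Theorem 2.1** (Barber and Candès [2]; see also [4]). *If $w$ is exact, then $\hat S$ has FDR at most $q$.*

Theorem 2.1 of [22] draws this conclusion from marginal symmetry alone, which is not enough. If $p\ge1/q$ null statistics all equal one fair sign, the FDR is $1/2$. Zhang [27] studies such failures in depth.

### 2.2 Knockoffs

For a fixed design $B$, a knockoff matrix $\tilde B$ satisfies $\tilde B^\top\tilde B=B^\top B$, and $B^\top B-B^\top\tilde B$ is diagonal. The statistic is a function of this Gram structure and of $[B,\tilde B]^\top y$. It is antisymmetric: swapping $B_j$ with $\tilde B_j$ negates $w_j$ and changes nothing else.

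Model-X knockoffs also use an antisymmetric statistic. They require that $\tilde X$ be independent of $y$ given $X$, and that the law of $(X,\tilde X)$ be invariant under swapping any set of columns.

### 2.3 Connection with Earlier Work on Non-Normal Data

The closest result is due to Li and Fithian [13]. They interpret fixed-X knockoffs as adding Gaussian noise to an estimator, and they prove asymptotic validity for asymptotically normal estimators in the classical regime. We make this reduction exact and determine how far the dimension can grow.

Other guarantees allow an error term or an adjusted level [3, 27], or are asymptotic [6, 9]. Semi-knockoffs [18] also seek coin flips from a statistic that is not antisymmetric. For bounded data, conservative finite-sample inference is available for a mean [19], for a regression coefficient [8], and for the FDR through e-values [25]. These methods do not provide an exact joint symmetry, and neither does a Berry–Esseen bound.

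Several ingredients are borrowed. The product in (2) below is McLeish's device for proving central limit theorems [15]. Turning an unbiased estimate into an exact sample is the theme of Bernoulli factories [12]. Signed kernels were used for approximate reductions between models in [14]. Our lower bound uses the contamination idea of Bahadur and Savage [1]. The designs in Section 4.3 adapt the nonlocal correlations of Popescu and Rohrlich [17] and Svetlichny [24].

## 3 Method

The method is developed in four steps. Longer proofs are in Appendix A.

- Section 3.2 introduces a signed density whose expectation depends only on the mean of the data, and shows that it is almost positive.
- Section 3.3 turns it into a true distribution and states the main theorem.
- Section 3.4 determines the optimal signal strength.
- Section 3.5 gives an exact algorithm and a version that estimates the covariance.

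### 3.1 Notation

We observe independent scores $\xi_1,\dots,\xi_n$ from an arbitrary law $P$ on $[-1,1]^p$. Section 4 shows how to build such scores from regression data. Put

$$\mu=\mathbb E\xi_1,\qquad M=\mathbb E\xi_1\xi_1^\top,\qquad \beta=\sqrt n\,\mu .$$

The null set is $S_0=\{j:\mu_j=0\}$. Its complement $S_1$ has size $p_1$, and power means $\mathbb E|\hat S\cap S_1|/p_1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi_d$ for the standard normal density on $\mathbb R^d$.

### 3.2 A Signed Density for the Synthetic Response

For $c_1,\dots,c_m\in\mathbb R^d$, put $s=\sum_k c_k$ and $C=\sum_kc_kc_k^\top$, and define

$$K(z)=\prod_{k=1}^m\big(1-\langle c_k,\nabla\rangle\big)\phi_d(z)=\frac1{(2\pi)^d}\int e^{-i\langle t,z\rangle-|t|^2/2}\prod_{k=1}^m\big(1+i\langle c_k,t\rangle\big)\,dt. \tag{2}$$

Let $K^\rho$ be the same integral restricted to $|t|\le\rho$. Both functions are real, and $\int K=1$.

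For intuition, $1+ix\approx e^{ix+x^2/2}$, so $K$ resembles the density of $N(s,I-C)$. That is the law obtained by adding whitening noise to the sum $s$. Unlike this Gaussian density, $K$ is affine in each $c_k$.

**Proposition 3.1.** *If the $c_k$ are independent and bounded with mean $\theta/m$, then*

$$\mathbb EK^\rho(z)=\frac1{(2\pi)^d}\int_{|t|\le\rho}e^{-i\langle t,z\rangle-|t|^2/2}\Big(1+\frac{i\langle\theta,t\rangle}m\Big)^m dt .$$

*In particular, $\mathbb EK^\rho(Oz)=\mathbb EK^\rho(z)$ for every orthogonal $O$ with $O\theta=\theta$.*

*Proof.* The formula follows from Fubini's theorem and independence. The invariance follows by substituting $t\mapsto Ot$. □

Thus the covariance and all higher moments cancel exactly. The obstacle is that $K$ can be negative. The next lemma confines its negative values to the far tail.

**Lemma 3.2.** *Let $0<\eta\le1/10$, $\rho^2\ge d$ and $C\preceq(1-\eta)I$.*

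*(a) For every $z$,*
$$|K(z)|\le(2\pi\eta)^{-d/2}e^{-|z-s|^2/4},\qquad |K(z)-K^\rho(z)|\le(\pi\eta)^{-d/2}e^{-\eta\rho^2/4}.$$

*(b) If also $\max_k|c_k|\le\eta^2/(8\rho)$, then $K(z)>0$ whenever $|z-s|\le\rho$.*

### 3.3 Exact Normal-Theory Symmetry

Choose a synthetic design $B\in\mathbb R^{d\times p}$, an accuracy $\eta\in(0,1/10]$ and a signal range $A\ge1$. Let $\mathcal W\subset\mathbb R^d$ be the centered ball of radius $2A\sqrt{d/\eta}$, and let $v$ be its volume. Set

$$\rho^2=\frac{4d}\eta\log\frac{70A}{\eta^2}.$$

We require

$$n\ge\frac{2A^2d}{\eta^2},\qquad \max_{\xi\in[-1,1]^p}|B\xi|^2\le\frac{\eta^4n}{128\rho^2}. \tag{3}$$

These conditions do not involve $P$. For fixed $\eta$ and $A$, $d=2p$ and bounded $\|B\|$, they hold once $n$ exceeds a constant multiple of $p^2$.

Put $a_k=B\xi_k/\sqrt n$, $\ell=\lceil\eta n/2\rceil$ and $m=n-\ell$. A set $J\subset\{1,\dots,n\}$ of size $\ell$ **passes** if

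$$\Big\|\frac n\ell\sum_{k\in J}a_ka_k^\top\Big\|\le1-4\eta .$$

Let $K_J^\rho$ be the function $K^\rho$ built from the $m$ vectors $(n/m)a_k$ with $k\notin J$. Define

$$F(z)=(1-2\eta)\binom n\ell^{-1}\sum_{J\text{ passes}}K_J^\rho(z)+\frac\eta v,\qquad z\in\mathcal W. \tag{4}$$

**Theorem 3.3.** *Assume (3).*

*(a) For every data set, $F\ge0$ and $\int_{\mathcal W}F\le1$. We may therefore draw $Z$ with density $F$ on $\mathcal W$, setting $Z=0$ with the remaining probability.*

*(b) For every law $P$ and every orthogonal $O$ with $OB\beta=B\beta$, the vectors $OZ$ and $Z$ have the same distribution.*

*(c) If $BMB^\top\preceq(1-5\eta)I$ and $|B\beta|\le A\sqrt d$, the law of $Z$ is within $6\eta$ of $N(B\beta,I_d)$ in total variation.*

Part (b) gives validity. It holds even if $B$ was chosen from a wrong guess of the covariance. Part (c) gives power: any procedure run on $Z$ has power within $6\eta$ of its power in the Gaussian linear model with design $B$.

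**Corollary 3.4.** *Assume (3). The following hold for every law $P$.*

*(a) (G²M.) Let $B$ stack $\operatorname{diag}(1/\sigma_{a,j})$ on $\operatorname{diag}(1/\sigma_{b,j})$. Put $\beta_j^+=\sigma_{a,j}Z_j$ and $\beta_j^-=\sigma_{b,j}Z_{p+j}$. Then $w_j=\operatorname{sign}(\beta_j^+\beta_j^-)f_j$ is exact, for any functions $f_j$ of the $2p$ absolute values $|\beta_l^\pm|$.*

*(b) (Knockoffs.) Every fixed-X knockoff statistic with design $B$ and response $Z$ is exact.*

*(c) (Conditional tests.) Suppose $B$ has rank $p<d$ and $j\in S_0$. Then the law of $Z$ given $(B_{-j}^\top Z,|Z|)$ is the same as in the Gaussian linear model. In particular, given $Z\neq0$, the usual $t$-statistic has exactly the $t_{d-p}$ distribution.*

*Proof.* Fix $j\in S_0$ and apply Theorem 3.3(b).

For (a), negating the $j$th coordinate fixes $B\beta$ and negates only $w_j$.

For (b), the reflection along $B_j-\tilde B_j$ exchanges these two columns and fixes all other columns of $[B,\tilde B]$. It therefore fixes $B\beta$ and negates only $w_j$. If $B_j=\tilde B_j$, antisymmetry forces $w_j=0$.

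For (c), every orthogonal map of $\operatorname{span}(B_{-j})^\perp$ fixes $B\beta$. So the projection of $Z$ on that space is conditionally uniform on a sphere. □

Parts (a) and (b) give FDR at most $q$ for every $q$. Part (c) supplies the conditional law used by conditional calibration [7], with nothing selected when $Z=0$.

Under the conditions of Theorem 3.3(c), the pairs in (a) are also jointly within $6\eta$ of independent $N(\beta_j,\sigma_{a,j}^2)$ and $N(\beta_j,\sigma_{b,j}^2)$ variables. This is the model that Lemma 3.5 of [22] assumes.

### 3.4 Optimal Signal Strength

For an integer $1\le\lambda\le p$ and $0<\delta\le1$, let $\mathcal P(\lambda,\delta)$ be the set of laws on $[-1,1]^p$ with

$$\operatorname{Cov}(\xi_1)\preceq\lambda I,\qquad \mu_j\in\{0,\pm\delta\},\qquad p_1=\lceil p/2\rceil .$$

Call a statistic **universally exact** if it is exact under every law on $[-1,1]^p$. It may be randomized, and it may depend on $\lambda$ and $\delta$.

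**Theorem 3.5.** *Fix $q,\varepsilon\in(0,1)$ and put*
$$\delta_*=\sqrt{\lambda/n}+p/n .$$
*There are positive constants $c_0,C_0,p_0$, depending only on $q$ and $\varepsilon$, such that for all $p\ge p_0$:*

*(a) If $\delta\ge C_0\delta_*$, a statistic from Corollary 3.4(a) has power at least $1-\varepsilon$ throughout $\mathcal P(\lambda,\delta)$.*

*(b) If $\delta\le c_0\delta_*$, there is a law in $\mathcal P(\lambda,\delta)$ under which every universally exact statistic has power at most $\varepsilon$.*

So exact coin flips can detect means of order $n^{-1/2}$ only when $p=O(\sqrt n)$. The order $p^2$ in (3) cannot be reduced.

### 3.5 Algorithm

Algorithm 1 takes the synthetic design as given. Algorithm 2 learns it from a small pilot sample.

> **Algorithm 1** (exact algorithm)
>
> **Input:** scores, a level $q$, and $(B,\eta,A)$ satisfying (3).
> 1. Form $F$ by (4) and draw $Z$ as in Theorem 3.3(a).
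> 2. Compute $w$ from $Z$ as in Corollary 3.4(a) or (b).
> 3. Return $\{j:w_j\ge\tau_q\}$.

> **Algorithm 2** (estimation algorithm)
>
> **Input:** scores and a level $q$.
> 1. Set $\eta=(p^2/n)^{1/8}$, $A=1/\eta$ and $n_0=\lceil\eta^4n\rceil$.
> 2. Compute $\hat M=n_0^{-1}\sum_{k\le n_0}\xi_k\xi_k^\top$.
> 3. Using only the pilot sample, choose $B\in\mathbb R^{2p\times p}$ with $B^\top B\preceq(1-5\eta)(\hat M+\eta I)^{-1}$.
> 4. Run Algorithm 1 on the other $n'=n-n_0$ scores.

**Corollary 3.6.** *If $p^2/n$ is below an absolute constant, Algorithm 2 is well defined and has FDR at most $q$ for every law $P$.*

*Suppose also that $n|\mu|^2\le p/\eta$. Then, with probability at least $1-\eta^2$ over the pilot sample, the conditional law of $Z$ is within $6\eta$ of $N(\sqrt{n'}B\mu,I_{2p})$ in total variation. On the same event, if equality is chosen in Step 3,*

$$(B^\top B)^{-1}\preceq\frac{\operatorname{Cov}(\xi_1)+3\eta I}{1-5\eta}.$$

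The left side is the least squares covariance in the synthetic Gaussian model. When $p=o(\sqrt n)$ we have $\eta\to0$ and $n'/n\to1$, so the variance added to that of the sample mean is negligible.

## 4 Examples

### 4.1 Model-X Selection from Conditional Means

Let the rows $(x,y)$ be independent and identically distributed. For functions $0\le h_j\le1$ and $|g_j|\le1$, use the residual-product scores familiar from [11, 21]:

$$\xi_j=\big(h_j(x_j)-\mathbb E[h_j(x_j)\mid x_{-j}]\big)\,g_j(x_{-j},y).$$

If $y$ is independent of $x_j$ given $x_{-j}$, then $\mu_j=0$. So EGM is exact for every design and every response law, and it uses only $p$ conditional means.

Suppose, for example, that $x\in[0,1]^p$, $|y|\le1$ and $\mathbb E[y\mid x]=\gamma_0+x^\top\gamma$. The choices $h_j(x_j)=x_j$ and $g_j=y$ give $\mu_j=\gamma_j\,\mathbb E\operatorname{Var}(x_j\mid x_{-j})$.

An independent sample may be used to fit the $g_j$, or to screen a much larger set of features down to $p$ candidates. Exactness then holds conditionally on that sample.

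### 4.2 Linear Regression with Unknown Design and Errors

Assume only that $|y|\le1$ and $\mathbb E[y\mid x]=x^\top\gamma$. Fix $\lambda_0>0$ and divide the rows into blocks of size $N$. For a block with design $X$ and least squares estimate $\hat\gamma$, set

$$\xi=\sqrt{\lambda_0}\,\hat\gamma\,\mathbf 1\{X^\top X\succeq\lambda_0NI\}.$$

Then $|\xi|\le1$. Since $\hat\gamma$ is unbiased given $X$, the mean of $\xi$ is a scalar multiple of $\gamma$. EGM applied to these block scores is therefore exact for the hypotheses $\gamma_j=0$. The errors may be skewed and heteroscedastic, and nothing need be known about the design.

### 4.3 Designs on Which Knockoffs Fail

Let $L$ be prime and let $u$ be any random vector in $\{0,\dots,L-1\}^p$. Given $u$, draw $\omega$ uniformly from the same set subject to

$$\sum_j\omega_j\equiv\sum_{j<l}u_ju_l\pmod L. \tag{5}$$

Call the law of $x=u/L+\omega/L^2$ a **parity design**. Every law on $[0,1]^p$ can be coupled to a parity design within distance $1/L$ in each coordinate. So these designs are weakly dense.

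**Theorem 4.1.** *Let $y=\gamma_0+x^\top\gamma+\epsilon$, with independent $\epsilon\sim N(0,1)$.*

*(a) On every parity design, every model-X knockoff filter satisfies*
$$\mathbb E|\hat S|\le C_q\big(1+n\max_j\gamma_j^2\big),$$
*where $C_q$ depends only on $q$. The generator and the statistic may depend on $\gamma$.*

*(b) Let $L=2$ and let $u$ be uniform. Let $y=\delta\sum_{j\in S_1}(x_j-3/8)+\epsilon$, with $p_1=\lceil p/2\rceil$ and $0<\delta\le1/p$. For each $q,\varepsilon\in(0,1)$ there are $c_1,C_1>0$ such that, for all large $p$:*

- *EGM with scores as in Section 4.1 has power at least $1-\varepsilon$ if $n\ge C_1/\delta^2$;*
- *every model-X knockoff filter has power at most $\varepsilon$ if $n\le c_1p/\delta^2$.*

This confirms the suggestion in [22] that mirror statistics can avoid a cost imposed by the swap property. The design in (b) is simple enough that an exact statistic could also be built by hand. Theorem 3.3 needs no such structure.

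## 5 Conclusion

Exact coin flips require neither Gaussian data nor knockoffs. For bounded scores, one randomization reproduces all rotational symmetries of the Gaussian linear model, with negligible cost in variance when $p=o(\sqrt n)$. Beyond that range, every universally exact statistic needs a signal of order $p/n$, and EGM attains that order.

**Limitations.** The results are theoretical. The constants in (3) are large, and we do not give an efficient exact sampler for (4). Theorem 3.5(b) concerns hypotheses about means, so a known covariate law may permit a larger range of $p$. Boundedness cannot be dropped (Remark A.2), although bounded transformations are always available in model-X problems.

## References

[1] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27, 1956.

[2] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43, 2015.

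[3] R. F. Barber, E. J. Candès and R. J. Samworth. Robust inference with knockoffs. *Ann. Statist.*, 48, 2020.

[4] E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 80, 2018.

[5] C. Dai, B. Lin, X. Xing and J. S. Liu. False discovery rate control via data splitting. *J. Amer. Statist. Assoc.*, 118, 2023.

[6] Y. Fan, L. Gao, J. Lv and X. Xu. Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969, 2025.

[7] W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 50, 2022.

[8] O. Gossner and K. H. Schlag. Finite-sample exact tests for linear regressions with bounded dependent variables. *J. Econometrics*, 177, 2013.

[9] Y. Guo, B. Lin and J. S. Liu. PRADAS: prior-assisted data splitting for false discovery rate control. arXiv:2604.19517, 2026.

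[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

[11] E. Katsevich and A. Ramdas. On the power of conditional independence testing under model-X. arXiv:2005.05506, 2020.

[12] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4, 1994.

[13] X. Li and W. Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.

[14] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[15] D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.*, 2, 1974.

[16] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[17] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.*, 24, 1994.

[18] A. Reyero-Lobo, B. Thirion and P. Neuvial. Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124, 2026.

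[19] J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 28, 2000.

[20] Y. Romano, M. Sesia and E. Candès. Deep knockoffs. *J. Amer. Statist. Assoc.*, 115, 2020.

[21] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48, 2020.

[22] H. Shen and Z. Zhao. G²M: a generalized Gaussian mirror method to boost feature selection power. *NeurIPS*, 2025.

[23] H. Shen, Y. Yan and Z. Zhao. DeepDRK: deep dependency regularized knockoff for feature selection. *NeurIPS*, 2024.

[24] G. Svetlichny. Distinguishing three-body from two-body nonseparability by a Bell-type inequality. *Phys. Rev. D*, 35, 1987.

[25] R. Wang and A. Ramdas. False discovery rate control with e-values. *J. R. Stat. Soc. B*, 84, 2022.

[26] X. Xing, Z. Zhao and J. S. Liu. Controlling false discovery rate using Gaussian mirrors. *J. Amer. Statist. Assoc.*, 118, 2023.

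[27] X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.

## Appendix A: Proofs

We use the Gaussian Poincaré inequality, the Chernoff bound and the variational formula for relative entropy. All three can be found in [16].

### A.1 Lemma 3.2

The integrand in (2) is entire and has Gaussian decay. We may therefore shift the contour, replacing $it$ by $u+it$ for any $u\in\mathbb R^d$. With $\alpha_k=\langle c_k,u\rangle$, this gives

$$K(z)=\frac{e^{|u|^2/2-\langle u,z\rangle}}{(2\pi)^d}\int e^{i\langle t,u-z\rangle-|t|^2/2}\prod_k\big(1+\alpha_k+i\langle c_k,t\rangle\big)\,dt. \tag{6}$$

**Part (a).** For real $\alpha$ and $x$,
$$|1+\alpha+ix|^2=1+2\alpha+\alpha^2+x^2\le e^{2\alpha+\alpha^2+x^2}.$$
So the product in (6) has modulus at most $\exp(\langle s,u\rangle+\frac12u^\top Cu+\frac12t^\top Ct)$. Hence
$$|K(z)|\le(2\pi\eta)^{-d/2}e^{|u|^2-\langle u,z-s\rangle}.$$
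Taking $u=(z-s)/2$ proves the first bound.

At $u=0$ the integrand has modulus at most $e^{-\eta|t|^2/2}$. For $|t|>\rho$ this is at most $e^{-\eta\rho^2/4}e^{-\eta|t|^2/4}$. Integrating proves the second bound.

**Part (b), Step 1: a real saddle point.** On the ball $|u|\le2\rho/\eta$ we have $|\alpha_k|\le\eta/4$. Consider the continuous map
$$u\mapsto z-s+\Big(\sum_k\frac{c_kc_k^\top}{1+\alpha_k}\Big)u .$$
The matrix has norm at most $(1-\eta)/(1-\eta/4)\le1-\eta/2$. Since $|z-s|\le\rho$, the map sends the ball into itself. By Brouwer's theorem it has a fixed point $u$.

Put $\tilde c_k=c_k/(1+\alpha_k)$. The fixed-point equation reads $z-u=\sum_k\tilde c_k$. Moreover,
$$\tilde C:=\sum_k\tilde c_k\tilde c_k^\top\preceq\frac{1-\eta}{(1-\eta/4)^2}I\preceq(1-\eta/2)I,\qquad |\tilde c_k|^2\le\frac{\eta^4}{32\rho^2}.$$

Define $R(x)=\log(1+ix)-ix-x^2/2$ for real $x$, so that $(1+ix)e^{-ix}=e^{x^2/2+R(x)}$. At the fixed point, (6) shows that $K(z)$ is a positive multiple of
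$$\mathbb E\exp\Big(\sum_kR(T_k)\Big),\qquad T_k=\langle\tilde c_k,T\rangle,\quad T\sim N\big(0,(I-\tilde C)^{-1}\big).$$

This expectation is real because $K$ is real. We have $\operatorname{Re}R\le0$, and $|e^y-1|\le|y|$ whenever $\operatorname{Re}y\le0$. It therefore suffices to show that $\mathbb E|\sum_kR(T_k)|<1$.

**Step 2: the remainder.** Since $R'(x)=-ix^2/(1+ix)$, we have $|R'(x)+ix^2|\le|x|^3$. Hence $|R(x)+ix^3/3|\le x^4/4$.

The covariance of $T$ is at most $(2/\eta)I$, and $\operatorname{tr}\tilde C\le d\le\rho^2$. Therefore
$$\sum_k\mathbb ET_k^4\le\frac{12}{\eta^2}\max_k|\tilde c_k|^2\operatorname{tr}\tilde C\le\frac{3\eta^2}8 .$$

The cubic $\sum_kT_k^3$ has mean zero. Its gradient is $3\sum_kT_k^2\tilde c_k$, whose squared norm is at most $9\sum_kT_k^4$ because $\|\tilde C\|\le1$. The Poincaré inequality gives
$$\mathbb E\Big(\sum_kT_k^3\Big)^2\le\frac2\eta\cdot9\cdot\frac{3\eta^2}8=\frac{27\eta}4 .$$
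Thus $\mathbb E|\sum_kR(T_k)|\le\sqrt{3\eta/4}+3\eta^2/32<1$. □

### A.2 Theorem 3.3

Put $b=\eta^4/(128\rho^2)$, so that $|a_k|^2\le b$. By (3), $\eta n/2\le\ell\le\eta n$. Hence $(n/m)^2\le1/(1-2\eta)\le2$.

Let $\zeta=(4/\eta)^{d/2}e^{-\eta\rho^2/4}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $v\le(8\pi eA^2/\eta)^{d/2}$. Also $v\ge1$, because $\mathcal W$ contains $[-1,1]^d$. The choice of $\rho$ gives

$$\zeta\le v\zeta\le\Big(\frac{\sqrt{32\pi e}}{70}\,\eta\Big)^d\le\frac\eta4. \tag{7}$$

**Part (a).** Fix the data and let $\Lambda=\|\sum_{k=1}^na_ka_k^\top\|$.

*Case 1: $\Lambda\le1-3\eta$.* For any $J$, the vectors $c_k=(n/m)a_k$ with $k\notin J$ satisfy
$$\|C\|\le\frac{1-3\eta}{1-2\eta}\le1-\eta,\qquad |c_k|^2\le2b=\frac{\eta^4}{64\rho^2}.$$
Both parts of Lemma 3.2 apply. So the negative part $K_-$ of $K$ is supported on $|z-s|>\rho$ and is at most $\zeta$ pointwise. Moreover,
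$$\int K_-\le(2\pi\eta)^{-d/2}e^{-\rho^2/8}\int e^{-|x|^2/8}dx=(4/\eta)^{d/2}e^{-\rho^2/8}\le\zeta .$$
Since $|K-K^\rho|\le\zeta$ and $\int K=1$, (7) gives
$$K_J^\rho\ge-2\zeta\ge-\frac\eta{2v},\qquad\int_{\mathcal W}K_J^\rho\le1+\zeta+v\zeta\le1+\frac\eta2 .$$
Hence $F\ge0$ and $\int_{\mathcal W}F\le(1-2\eta)(1+\eta/2)+\eta\le1$.

*Case 2: $\Lambda>1-3\eta$.* Individual terms may now be large, but very few sets pass.

Let $\nu$ be a unit top eigenvector of $\sum_ka_ka_k^\top$. For a uniformly random $J$, the sum $Y=\sum_{k\in J}\langle a_k,\nu\rangle^2$ has mean $\ell\Lambda/n$, and its terms lie in $[0,b]$. If $J$ passes, then
$$Y\le(1-4\eta)\ell/n\le(1-\eta)\mathbb EY .$$
Exponential moments under sampling without replacement are at most those under sampling with replacement [10, Theorem 4]. By the Chernoff bound, the fraction of passing sets is at most
$$\exp\Big(-\frac{\eta^2\ell\Lambda}{2nb}\Big)\le\exp\Big(-\frac{32\Lambda\rho^2}\eta\Big).$$

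For $|t|\le\rho$, the product in (2) has modulus at most $e^{t^\top Ct/2}\le e^{\Lambda\rho^2}$. So $|K_J^\rho|\le e^{\Lambda\rho^2}$ for every $J$. Since $\Lambda>0.7$,
$$\Big|F-\frac\eta v\Big|\le e^{-(32/\eta-1)\Lambda\rho^2}\le e^{-\rho^2}\le\zeta\le\frac\eta{4v}.$$
Both claims follow.

**Part (b).** Let $\theta=B\beta=n\,\mathbb Ea_1$. Let $\bar K$ be the function (2) with every $c_k$ equal to $\theta/m$.

Whether $J$ passes is independent of $K_J^\rho$, because the two use disjoint observations. The probability $r$ of passing is the same for all $J$. By Proposition 3.1, the law of $Z$ consists of an atom at $0$ and the density
$$\bar F=(1-2\eta)\,r\,\bar K^\rho+\eta/v\quad\text{on }\mathcal W .$$
The atom, the ball $\mathcal W$ and the function $\bar K^\rho$ are invariant under every orthogonal map that fixes $\theta$.

**Part (c).** Put $H=BMB^\top=n\,\mathbb Ea_1a_1^\top$. In Frobenius norm,
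$$\mathbb E\Big\|\frac n\ell\sum_{k\in J}a_ka_k^\top-H\Big\|_F^2\le\frac{n^2}\ell\,\mathbb E|a_1|^4\le\frac n\ell\,b\operatorname{tr}H\le\frac{2bd}\eta\le\eta^3 .$$
Since $\|H\|\le1-5\eta$, Markov's inequality gives $r\ge1-\eta$.

By (3), $|\theta|^2/m\le\eta^2$. So Lemma 3.2(a) applies to $\bar K$ and gives $|\bar K^\rho-\bar K|\le\zeta\le\eta/v$. Therefore $\bar F\ge(1-2\eta)r\bar K$ on $\mathcal W$.

Choose coordinates $z=(x,z')$ with the first axis along $\theta$. Then $\bar K(z)=\kappa(x)\phi_{d-1}(z')$, where $\kappa$ has Fourier transform $e^{-t^2/2}(1+i|\theta|t/m)^m$. Since $|\log(1+iy)-iy|\le y^2/2$ for real $y$, Fourier inversion gives
$$|\kappa(x)-\phi_1(x-|\theta|)|\le\frac1{2\pi}\int e^{-t^2/2}\big(e^{\eta^2t^2/2}-1\big)dt\le\eta^2 .$$
As $\bar F\geq 0$, it follows that on $\mathcal W$,
$$\min\{\bar F(z),\phi_d(z-\theta)\}\ge(1-3\eta)\big(\phi_1(x-|\theta|)-\eta^2\big)\phi_{d-1}(z').$$

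Let $E$ be the set where $|z-\theta|\le\sqrt{d/\eta}$ and $|x-|\theta||\le\eta^{-1/2}$. It lies in $\mathcal W$, and by Markov's inequality it has $N(\theta,I)$-probability at least $1-2\eta$. Integrating over $E$ shows that the two laws share mass at least
$$(1-3\eta)(1-2\eta-2\eta^{3/2})\ge1-6\eta .\qquad\square$$

### A.3 Theorem 3.5

**Lemma A.1.** *Let $w$ have law $Q$, and let $Q_0$ be any law invariant under all coordinate sign changes. Then $\mathbb E_Q|\hat S|\le C_q\,(1+\mathrm{KL}(Q\|Q_0))$.*

*Proof.* Put $h=(1+q)/(2q)>1$ and $D=\sup_{t>0}\{N_+(t)-hN_-(t)\}\ge0$. At $\tau_q$ we have $N_-\le qN_+$, so $D\ge\frac{1-q}2|\hat S|$.

Under $Q_0$, condition on the magnitudes and read the nonzero signs in decreasing order of magnitude. Then $D$ is at most the maximum of a random walk with equally likely steps $1$ and $-h$. Choose $\alpha>0$ with $e^\alpha+e^{-\alpha h}\le2$. The supermartingale maximal inequality gives $Q_0(D\ge x)\le e^{-\alpha x}$, so $\mathbb E_{Q_0}e^{\alpha D/2}\le2$. The variational formula now gives
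$$\mathbb E_QD\le\frac2\alpha\big(\mathrm{KL}(Q\|Q_0)+\log2\big).\qquad\square$$

**Part (a).** Use Corollary 3.4(a) with $\sigma_{a,j}=\sigma_{b,j}=\sqrt n\,\delta/A$ and
$$w_j=\operatorname{sign}(Z_jZ_{p+j})(|Z_j|+|Z_{p+j}|).$$
Here $d=2p$ and $|B\beta|\le A\sqrt d$. The inequalities $C_0\delta_*\le\delta\le1$ give $n\ge C_0p$ and
$$\frac{|B\xi|^2}n\le\frac{2A^2}{C_0^2p},\qquad\|BMB^\top\|\le\frac{2A^2(\lambda+p\delta^2)}{n\delta^2}\le\frac{2A^2}{C_0^2}+\frac{2A^2}{C_0}.$$
So (3) and the conditions of Theorem 3.3(c) hold once $C_0$ is large in terms of $A$ and $\eta$.

In the Gaussian model, $Z_j$ and $Z_{p+j}$ have unit variance and common mean $0$ or $\pm A$. Call $j$ bad if either one differs from its mean by at least $A/2$. The number $U$ of bad features satisfies $\mathbb EU\le8p/A^2$. Every other non-null feature has $w_j\ge A$, and every other null feature has $|w_j|<A$.

If $1+U\le q(p_1-U)$, the ratio in (1) is at most $q$ at $t=A$. In that case at least $p_1-U$ non-nulls are selected. Otherwise $p_1-(1+2U)/q$ is negative. In both cases,
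$$|\hat S\cap S_1|\ge p_1-(1+2U)/q .$$
By Theorem 3.3(c), the power of EGM is at least
$$1-\frac1{qp_1}-\frac{32}{qA^2}-6\eta .$$
Choose $A$, $\eta$ and $p_0$ to make this at least $1-\varepsilon$, and then choose $C_0$.

**Part (b).** Divide $S_1$ into $\lceil p_1/\lambda\rceil\le2p/\lambda$ groups of size at most $\lambda$. Under $P$, all coordinates in a group equal one $\pm1$ variable with mean $\delta$. These variables are independent, and the null coordinates are independent fair signs. Then $P\in\mathcal P(\lambda,\delta)$.

We compare $P$ with two laws under which every feature is null.

- Let $P_1$ be the same construction with $\delta=0$. Then $\mathrm{KL}(P\|P_1)\le2p\delta^2/\lambda$.
- Let $P_2=(P+\delta\Delta)/(1+\delta)$, where $\Delta$ is the point mass at $-\mathbf 1_{S_1}$. Then $\mathrm{KL}(P\|P_2)\le\log(1+\delta)\le\delta$.

A universally exact statistic is invariant under all sign changes under both laws. Lemma A.1 and the data processing inequality give
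$$\mathbb E_P|\hat S|\le C_q\big(1+\min\{2np\delta^2/\lambda,\ n\delta\}\big).$$
If $\delta\le c_0\delta_*$, then $\delta\le2c_0\sqrt{\lambda/n}$ or $\delta\le2c_0p/n$. For $c_0\le1/4$, the minimum is then at most $2c_0p$. Divide by $p_1$, and take $c_0$ small and $p_0$ large. □

*Remark A.2.* If the scores may range over $[-R,R]^p$, the atom in $P_2$ can be placed at $-R\mathbf 1_{S_1}$, with $\delta/R$ in place of $\delta$ in the mixture. The bound becomes $C_q(1+n\delta/R)$. So a statistic that is exact with no known bound on the scores makes at most $C_q$ expected selections under $P$.

### A.4 Corollary 3.6

We always have $\|B\|^2\le1/\eta$, so $|B\xi|^2\le p/\eta$ on the cube. For small $\eta$ we also have $n'\ge n/2=p^2/(2\eta^8)$. Thus (3) holds for $n'$ as soon as $\eta\le1/10$ and $2048\,\eta^2\log(70/\eta^3)\le1$. FDR control follows from Corollary 3.4 and Theorem 2.1, applied conditionally on the pilot sample.

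Next, $\mathbb E\|\hat M-M\|_F^2\le p^2/n_0\le\eta^4$. So $\|\hat M-M\|\le\eta$ with probability at least $1-\eta^2$. On this event $M\preceq\hat M+\eta I$, which gives $BMB^\top\preceq(1-5\eta)I$. Also
$$n'|B\mu|^2\le p/\eta^2\le A^2d .$$
Hence Theorem 3.3(c) applies.

Finally, $|\mu|^2\le p/(n\eta)\le\eta$. On the same event,
$$\hat M+\eta I\preceq M+2\eta I\preceq\operatorname{Cov}(\xi_1)+3\eta I .\qquad\square$$

### A.5 Theorem 4.1

**Part (a).** Consider one row $x$ and its knockoff $\tilde x$. By swap invariance, almost surely every vector obtained by swapping some coordinates lies in the support of the design, and so satisfies (5). Each value $x_j$ determines the pair $(u_j,\omega_j)$.

Changing $\omega_j$ alone violates (5). So $\tilde x_j\ne x_j$ implies $\tilde u_j\ne u_j$.

Suppose two coordinates $j\ne l$ both differ. Take the alternating sum of (5) over the four swaps $\emptyset,\{j\},\{l\},\{j,l\}$. It gives
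$$0\equiv(u_j-\tilde u_j)(u_l-\tilde u_l)\pmod L,$$
which is impossible because $L$ is prime. Hence $x$ and $\tilde x$ differ in at most one coordinate, and $|(x-\tilde x)^\top\gamma|\le\max_j|\gamma_j|$.

Now keep the law of $(X,\tilde X)$, but replace the response by $\gamma_0\mathbf 1+\frac12(X+\tilde X)\gamma+\epsilon$. This reference law is invariant under all swaps, so under it $w$ is invariant under all sign changes. The relative entropy of the true law with respect to the reference law is
$$\tfrac18\,\mathbb E|(X-\tilde X)\gamma|^2\le\tfrac n8\max_j\gamma_j^2 .$$
The claim follows from Lemma A.1 and data processing.

**Part (b).** The knockoff statement follows from (a) after dividing by $p_1$.

For EGM, note that $\omega_{-j}$ is uniform and independent of $u$. Hence $u_j$ is a fair bit independent of $x_{-j}$. Also, any $p-1$ of the variables $\bar x_j=x_j-3/8$ are independent and uniform on $\{\pm1/8,\pm3/8\}$.

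Use the scores
$$\xi_j=\operatorname{sign}(\bar x_j)\operatorname{sign}(y)=(2u_j-1)\operatorname{sign}(y).$$
Up to a factor $2$ they have the form given in Section 4.1, and they satisfy $M=I$. Their means vanish outside $S_1$.

For $j\in S_1$, put $V=\delta\sum_{l\in S_1\setminus\{j\}}\bar x_l$. Then $V$ is independent of $\bar x_j$, and $|V|\le3/8$. Writing $\Phi$ for the standard normal distribution function,
$$\mu_j=\mathbb E\big[\Phi(V+\delta|\bar x_j|)-\Phi(V-\delta|\bar x_j|)\big]\ge\phi_1(1)\,\delta/4 .$$
This value $\delta'$ is the same for all $j\in S_1$, so the law of the scores lies in $\mathcal P(1,\delta')$.

If $n\ge C_1/\delta^2$ and $\delta\le1/p$, then $\delta_*\le\delta(C_1^{-1/2}+C_1^{-1})$. For large $C_1$ this gives $\delta'\ge C_0\delta_*$, and Theorem 3.5(a) applies. □
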